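# The Best Polynomial Preconditioner for a Tridiagonal Matrix Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial preconditioners built on the symmetric stair splitting accelerate the preconditioned conjugate gradient method (PCG) on the block tridiagonal systems of optimal control. Their coefficients are tuned by grid search, and those that minimize the iteration count have been called impossible to compute. We determine in what sense this is true. We first prove that, even for scalar tridiagonal matrices of order $N$, it is NP-hard to tell whether some coefficients make PCG terminate in two iterations or all coefficients leave the error essentially unchanged for $N^c$ iterations, where $c>0$ is a constant. We then characterize the coefficients that never make a PCG iterate worse, and give a closed-form choice among them whose condition number bound improves quadratically with the order. We finally show that the optimum is computable in polynomial time when the order is fixed.

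## I. Introduction

GPU solvers for optimal control apply PCG to a symmetric positive definite (s.p.d.) block tridiagonal matrix, often with the symmetric stair preconditioner [1]. Yang, Ohtsuka, Plancher and Jones [2] extend it to a polynomial preconditioner of order $m$ with free coefficients $\alpha_1,\dots,\alpha_{m-1}$. They assess it by its number of distinct eigenvalues and by PCG iteration counts, and their best results come from a grid search over $\alpha$. Referring to [3], they remark that the coefficients with the fewest iterations are "impossible to compute", and they leave a principled choice open.

Classical rules optimize a proxy, such as the condition number or a least-squares residual [3], [4]. Recent work adjusts Chebyshev polynomials [5], optimizes preconditioner parameters stochastically [6], or learns the polynomial [7]. We know of no complexity lower bound for the true objective. Nor is one obvious, since the preconditioner only applies a single polynomial to a set of real numbers. The nearest hardness results concern Reed–Solomon decoding [8], [9], where the field is finite and the target values are prescribed. Here the values are free real numbers, and approximate coincidences among them also help PCG.

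This paper proves three results. (1) Both the least PCG iteration count and the least number of distinct eigenvalues are NP-hard to approximate within a polynomial factor, even when the optimum is two (Theorem III.1). (2) An explicit inequality characterizes the coefficients that are at least as accurate as the symmetric stair preconditioner on every system and at every iteration, and coefficients from the Fejér kernel satisfy it (Theorems IV.1 and IV.2). (3) The approximation factor $m$ is achievable, and the exact optimum is computable in polynomial time for fixed $m$ (Theorem V.1).

## II. Preliminaries

### A. Polynomial stair preconditioners

Let $A$ be s.p.d. and block tridiagonal, with $N$ diagonal blocks $D_j$ of size $n$ and off-diagonal blocks $O_j$. Put $D=\operatorname{diag}(D_j)$ and $J=I-D^{-1}A$. The optimal multi-splitting of [2] gives
$$G=(I+J)D^{-1},\qquad H=I-GA=J^2 .$$
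The matrix $H$ is self-adjoint in the $A$-inner product, and its spectrum $\sigma(H)$ lies in $[0,1)$. The preconditioner of order $m$ is $M_\alpha^{-1}=(I+\alpha_1H+\dots+\alpha_{m-1}H^{m-1})G$, so
$$M_\alpha^{-1}A=\phi_\alpha(H),\qquad \phi_\alpha(\lambda)=(1-\lambda)(1+\alpha_1\lambda+\dots+\alpha_{m-1}\lambda^{m-1}).$$
Thus $\phi_\alpha$ ranges over all polynomials of degree at most $m$ with $\phi(0)=1$ and $\phi(1)=0$. We call $\alpha$ *admissible* if $M_\alpha$ is s.p.d., that is, if $\phi_\alpha>0$ on $\sigma(H)$.

PCG is run on $Ax=b$ from zero, in exact arithmetic. Its errors satisfy
$$\|e_k\|_A=\min_{\deg q\le k,\ q(0)=1}\|q(\phi_\alpha(H))e_0\|_A, \tag{1}$$
and do not change if $\phi_\alpha$ is multiplied by a positive constant. For a tolerance $\varepsilon\in[0,1)$, let $n_{itr}(\alpha)$ be the least $k$ with $\|e_k\|_A\le\varepsilon\|e_0\|_A$. Let $n^*$ be its minimum over admissible $\alpha\in\mathbb R^{m-1}$.

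### B. Few-valued vectors and bit sizes

A vector is *$k$-valued* if it has at most $k$ distinct entries. Equivalently, it equals $\Pi v$ for a *pattern* $\Pi$, a 0/1 matrix with $k$ columns and a single 1 in each row. The Chebyshev polynomials are denoted $T_j$ and $U_j$.

**Lemma II.1** (Chebotarëv; see [10]). If $g$ is prime and $\zeta$ is a primitive $g$th root of unity, every square submatrix of $(\zeta^{al})_{0\le a,l<g}$ is nonsingular.

The reduction fixes four small parameters $\eta,\delta,\gamma,\theta$, in this order. While a parameter is being chosen, the constants in $O(\cdot)$ depend only on the data fixed earlier. They are at most $2^{\mathrm{poly}}$, where poly is a polynomial in the bit size of those data. "Small enough" means below some $2^{-\mathrm{poly}}$, so all four parameters need only polynomially many bits. Two standard facts supply these bounds.

- A nonzero element of polynomial bit size in a cyclotomic field of polynomial degree has modulus at least $2^{-\mathrm{poly}}$, as one sees by taking its norm. By Cramer's rule, $\operatorname{dist}(v,\ker Z)=O(\|Zv\|)$ for matrices $Z$ with such entries.
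- Distinct roots of a rational polynomial are at least $2^{-\mathrm{poly}}$ apart [11]. This bounds Lagrange interpolation at the roots, and the Taylor remainders of simple roots as functions of the coefficients.

## III. Hardness of choosing the coefficients

In this section, we start from a linear system whose few-valued solutions are hard to find. We then construct groups of real nodes on which every few-valued polynomial of degree at most $m$ is constant. A small displacement of the nodes forces these constants to solve the linear system. Finally, we realize the nodes as the spectrum of $H$.

### A. Linear systems with few distinct values

**Lemma III.1.** Given a 3-CNF formula $\Phi$ and $k\ge2$, one can compute, in time polynomial in $|\Phi|$ and $k$, an integer matrix $L$ with $\nu$ columns such that:

1. If $\Phi$ is satisfiable, then $Lz=0$ for some nonzero $z\in\{0,1\}^\nu$.
2. Otherwise, $\|z\|=O(\|Lz\|)$ for all nonnegative $k$-valued $z\in\mathbb R^\nu$.

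*Proof.* See the Appendix. ∎

Let $\hat L$ be the matrix that maps $u\in\mathbb R^{2\nu}$ to the differences $u_{2i-1}-u_1$, $2\le i\le\nu$, followed by $L(u_2-u_1,u_4-u_1,\dots,u_{2\nu}-u_1)^{\mathrm T}$. Then $\hat L\mathbf 1=0$. Let $r$ be its number of rows and put $r'=r+1+(4\nu k)^2$. Choose a prime $g\in(kr',2kr']$ and append zero rows until $\hat L$ has $g-1$ rows. Set
$$d=2\nu g,\qquad m=d-g .$$

### B. A rigid set of nodes

Write $T=T_g$. For $0<\eta<\pi/d$ and $1\le i\le2\nu$, define
$$t_i=\cos(gi\eta),\qquad f(t)=\prod_i(t-t_i),\qquad \Omega_0=f(T).$$
Then $1>t_1>\dots>t_{2\nu}>-1$, and $\Omega_0$ has $d$ simple roots, called *nodes*. *Group $i$* consists of the roots of $T-t_i$:
$$x_{ia}=\cos(i\eta+2\pi a/g),\qquad 0\le a<g .$$
The largest node is $x_*=x_{1,0}$.

A real polynomial $\Omega$ of degree $d$ close to $\Omega_0$ has real simple roots, which inherit these labels. Define the $(g-1)\times d$ matrix
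$$C(\Omega)_{l,(i,a)}=\frac{U_{l-1}(x_{ia})}{\Omega'(x_{ia})},\qquad 1\le l<g .$$
It has full row rank, and $\sum_{\Omega(x)=0}p(x)/\Omega'(x)=0$ whenever $\deg p\le d-2$. Counting dimensions gives
$$\ker C(\Omega)=\{\text{node values of polynomials of degree}\le m\}. \tag{2}$$

Let $S$ spread a vector over the groups: $(Su)_{ia}=u_i$. For $y\in\mathbb R^d$, write $\bar y_i=y_{i,0}$ and $\tilde y=y-S\bar y$. If $F_u$ is the Lagrange interpolant of $u$ at the $t_i$, then $F_u(T)$ has degree at most $m$ and takes the values $Su$ at the roots of $\Omega_0$. Hence $C_0:=C(\Omega_0)$ satisfies $C_0S=0$. Let $C_0'$ consist of the rows $l>r$ of $C_0$.

**Lemma III.2.** One can choose $\eta$ so that the $t_i$ are rational numbers of polynomial bit size and, with this $\eta$ fixed, $\|\tilde y\|=O(\|C_0'y\|)$ for all $k$-valued $y$.

*Proof.* First treat $w=e^{\sqrt{-1}\,\eta}$ as an indeterminate, and let $\zeta=e^{2\pi\sqrt{-1}/g}$. Since $T'=gU_{g-1}$, row $l$ of $C_0y$ equals
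$$\sum_{i=1}^{2\nu}\omega_i\big(w^{il}\hat y_i(l)-w^{-il}\hat y_i(-l)\big), \tag{3}$$
where
$$\hat y_i(l)=\sum_ay_{ia}\zeta^{al},\qquad \omega_i=\frac1{gf'(t_i)(w^{gi}-w^{-gi})}.$$

Fix a pattern $\Pi$, and let $y=\Pi v$ with $v\in\mathbb C(w)^k$ and $C_0'y=0$. Every $\hat y_i(l)$ lies in the $\mathbb C$-span of $v_1,\dots,v_k$. The nonzero elements of this span have at most $k$ different orders at $w=0$.

Suppose that for some $l>r$ the $4\nu$ terms of (3) are not all zero. Then two nonzero terms have the same order:
$$\operatorname{ord}\omega_{|i|}+il+o=\operatorname{ord}\omega_{|i'|}+i'l+o' .$$
Here $i\ne i'$ belong to $\{\pm1,\dots,\pm2\nu\}$, and $o,o'$ are among the $k$ possible orders. This equation determines $l$, so there are at most $(4\nu k)^2$ such $l$.

Each $\hat y_i$ is therefore supported on a set of $r'$ residues containing $0$. Since $g>kr'$, some value occurs at least $r'$ times in group $i$. Subtracting it gives a combination of $r'$ characters that vanishes at $r'$ points. By Lemma II.1 this combination is zero. Thus $\tilde y=0$.

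It follows that over $\mathbb C(w)$ the kernel of $C_0'\Pi$ is $V=\{v:\widetilde{\Pi v}=0\}$, a space defined by equalities between entries of $v$. So $C_0'\Pi$ has a nonzero minor of order $k-\dim V$. After clearing denominators, this minor is a polynomial in $w-1$ over $\mathbb Z[\zeta]$, of polynomial degree and bit size. Its lowest nonzero term dominates in a punctured disc $0<|w-1|<2^{-\mathrm{poly}}$ that does not depend on $\Pi$.

Take $w=(B+\sqrt{-1})/(B-\sqrt{-1})$, with an integer $B=2^{\mathrm{poly}}$ so large that $w$ lies in this disc and $\eta<\pi/d$. Then the $t_i$ are rational, and the kernel is still $V$ for every $\Pi$. The bound follows from the first fact in Section II-B. ∎

### C. Encoding the linear system in the nodes

**Lemma III.3.** For small enough rational $\delta>0$, one can compute in polynomial time a rational polynomial $\Omega=\Omega_0+O(\delta)$ of degree $d$ with
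$$C(\Omega)S=\delta\hat L+\Xi,\qquad \Xi=O(\delta^2),\qquad \ker\hat L\subseteq\ker\Xi .$$

*Proof.* For a rational polynomial $P$ of degree $g$ with simple roots, put
$$\langle p,q\rangle_P=\sum_{P(x)=0}\frac{p(x)q(x)}{P'(x)} .$$
This is the coefficient of $x^{-1}$ in the expansion of $pq/P$ at infinity. It is a rational, nondegenerate pairing on polynomials of degree less than $g$.

*First order.* Let $P_i=T-t_i+\delta E_i$ with $\deg E_i<g$, and let $\Omega_1=\prod_iP_i$. The $(l,i)$ entry of $C(\Omega_1)S$ is the sum of the residues of $U_{l-1}/\Omega_1$ over group $i$. It vanishes at $\delta=0$. Its derivative there is the sum over group $i$ of the residues of
$$-\sum_j\frac{U_{l-1}E_j}{f(T)(T-t_j)} .$$
Replace $1/(f(t)(t-t_j))$ by its principal part at $t_i$, and call its residue $K_{ij}$. The sum can then be read off at infinity. Terms of order $T^{-2}$ contribute nothing, because $\deg(U_{l-1}E_j)\le2g-3$. The derivative is therefore
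$$-\sum_jK_{ij}\langle U_{l-1},E_j\rangle_T. \tag{4}$$

The columns of $K$ sum to zero by the residue theorem. If $Kv=0$, then $f(t)^{-1}\sum_jv_j/(t-t_j)$ has no residues, so it equals $(h/f)'$ with $\deg h<2\nu$. It decays at least like $t^{-2\nu-1}$, so $h$ is constant and $v=-h\mathbf 1$. Hence the range of $K$ is the whole space of zero-sum vectors, which contains every row of $\hat L$. Solving rational linear systems, we find $E_j$ for which (4) equals $\hat L_{li}$ for all $l,i$. Thus $C(\Omega_1)S=\delta\hat L+O(\delta^2)$.

*Exact correction.* Write $\Omega_1=\Omega_o\Omega_e$, the products over odd and even $i$. For even $i$, let $R_i$ be the inverse of $\Omega_1/P_i$ modulo $P_i$. Then $1/\Omega_1'=R_i/P_i'$ on group $i$, so the $(l,i)$ entry is $\langle U_{l-1},R_i\rangle_{P_i}$. By nondegeneracy, there is a rational $\hat R_i=R_i+O(\delta^2)$ with
$$\langle U_{l-1},\hat R_i\rangle_{P_i}=\delta\hat L_{li},\qquad 1\le l<g .$$

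On group $i$ we have $|R_i|\ge2^{-\mathrm{poly}}$, so $R_i/\hat R_i=1+O(\delta^2)$ there. Let $\Delta$ be the polynomial of degree less than $\nu g$ such that $\Omega_o+\Delta=\Omega_oR_i/\hat R_i$ on each even group $i$. It is $O(\delta^2)$, and it is rational by the Chinese remainder theorem.

Put $\Omega=(\Omega_o+\Delta)\Omega_e$. Then $\Xi=O(\delta^2)$. On the even groups $1/\Omega'=\hat R_i/P_i'$, so the even columns of $\Xi$ vanish. Also $\Xi\mathbf 1=0$ by (2). If $\hat Lu=0$, then $u-u_1\mathbf 1$ is supported on even indices, and so $\Xi u=0$. ∎

From now on the nodes are the roots of $\Omega$, and $C=C(\Omega)$.

**Lemma III.4.** For small enough $\delta$:

1. Every $k$-valued $y$ satisfies $\|\tilde y\|+\delta\|\hat L\bar y\|=O(\|Cy\|)$.
2. If $Lz=0$ for a nonzero $z\in\{0,1\}^\nu$, then some polynomial $\psi$ of degree at most $m$ equals $0$ on the odd groups and $z_i$ on group $2i$. It satisfies $\psi'(x_*)\le-2^{-\mathrm{poly}}$.

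*Proof.* Let $\mu=\|\tilde y\|+\delta\|\hat L\bar y\|$. Lemma III.3 gives $\Xi\bar y=O(\delta^2\|\hat L\bar y\|)$ and $C-C_0=O(\delta)$. Hence
$$Cy=C_0\tilde y+\delta\hat L\bar y+O(\delta\mu).$$
The rows $l>r$ of $\hat L$ vanish, and $C_0'\tilde y=C_0'y$. So Lemma III.2 gives $\|\tilde y\|=O(\|Cy\|+\delta\mu)$. The remaining rows then give the same bound for $\delta\|\hat L\bar y\|$. Absorbing $O(\delta\mu)$ proves Point 1.

For Point 2, let $u=(0,z_1,0,z_2,\dots,0,z_\nu)$. Then $\hat Lu=0$, so $CSu=0$, and $\psi$ exists by (2). Interpolation gives $\psi=F_u(T)+O(\delta)$. The sign of $f'(t_j)$ is $(-1)^{j-1}$, so every nonzero term of
$$F_u'(t_1)=\sum_iz_i\frac{f'(t_1)}{(t_1-t_{2i})f'(t_{2i})}$$
is at most $-2^{-\mathrm{poly}}$. Since $T'(\cos\eta)\ge2^{-\mathrm{poly}}$, the bound on $\psi'(x_*)$ follows. ∎

### D. From nodes to PCG iterations

**Theorem III.1.** There is a constant $c>0$ for which the following problem is NP-hard under deterministic polynomial-time reductions. The input is a rational s.p.d. tridiagonal matrix $A$ of order $N$, with block size $n=1$, and an order $m<N/2$. The task is to distinguish two cases.

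1. For some admissible $\alpha$, the matrix $M_\alpha^{-1}A$ has exactly two distinct eigenvalues. PCG then terminates within two iterations for every $b$.
2. For $b=(0,\dots,0,1)^{\mathrm T}$ and every admissible $\alpha$,
$$\|e_j\|_A>(1-2^{-N})\|e_0\|_A\qquad\text{for all } j\le N^c .$$

*Proof.* Apply the preceding lemmas with $k=|\Phi|$, and fix $\delta$. Put $N=2d$. Since $N$ is polynomial in $k$, we have $N^c\le k$ for a constant $c>0$.

*The matrix.* Let $x_\circ$ be the smallest node. For a small $\theta$, choose rationals of polynomial bit size
$$x_+\in[x_*+\theta,\,x_*+2\theta],\qquad x_-\in[x_\circ-\theta^2,\,x_\circ).$$
The map $\lambda(x)=(x-x_-)/(x_+-x_-)$ sends the nodes into $(0,1)$. Let $\chi_N(s)$ be the monic multiple of $\Omega(x_-+(x_+-x_-)s^2)$. It is rational, and its roots are the $N$ distinct numbers $\pm\sqrt{\lambda(x)}$.

Following [12], run the Euclidean algorithm on $\chi_N$ and $\chi_{N-1}=\chi_N'/N$. By parity and interlacing, it gives
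$$\chi_{j+1}=s\chi_j-\beta_j\chi_{j-1},\qquad\beta_j>0 .$$
The $\beta_j$ are computable in polynomial time by subresultants [11]. Define $A$ by $O_j=-1$, $D_1=1$ and $D_{j+1}=1/(\beta_jD_j)$.

The symmetric matrix $D^{1/2}JD^{-1/2}$ has zero diagonal and off-diagonal entries $\sqrt{\beta_j}$. Its characteristic polynomial is therefore $\chi_N$. So $A$ is s.p.d., and $\sigma(H)$ is the image of the nodes under $\lambda$.

Each unit eigenvector of this symmetric matrix has squared last entry $\chi_{N-1}(s)/\chi_N'(s)=1/N$, where $s$ is its eigenvalue. For the given $b$ and any polynomial $p$, pairing $s$ with $-s$ gives
$$\|p(H)e_0\|_A^2=\frac1{ND_N}\sum_{\chi_N(s)=0}\frac{p(s^2)^2}{1-s}=\frac{2(x_+-x_-)}{ND_N}\sum_{\Omega(x)=0}\frac{p(\lambda(x))^2}{x_+-x}. \tag{5}$$

We now regard $\phi_\alpha$ as a polynomial in $x$. Up to positive factors, the admissible polynomials are those of degree at most $m$ that vanish at $x_+$ and are positive at $x_-$ and at all nodes.

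*Satisfiable formulas.* Take $\psi$ from Lemma III.4 and put $\phi=\psi-\psi(x_+)$. Since $\psi(x_*)=0$, for small $\theta$ we have $\tau:=-\psi(x_+)\ge2^{-\mathrm{poly}}\theta$. The node values of $\phi$ are $\tau$ and $1+\tau$, and $\phi(x_-)\ge\tau-O(\theta^2)>0$. So Case 1 holds.

*Unsatisfiable formulas.* Let $\phi$ be admissible, scaled so that its largest node value is $1$. Its coefficients are $O(1)$ by interpolation, so $\phi(x_*)=O(\theta)$.

We claim that, for small enough $\gamma$ and all $\theta\le\gamma$, some $k+1$ node values of $\phi$ are pairwise at least $\gamma$ apart. Otherwise, round the values to a maximal $\gamma$-separated subset. This gives a positive $k$-valued vector $y$ within $\gamma$ of them in every entry. By (2), $Cy=O(\gamma)$. As $\delta$ is fixed, Lemma III.4 gives $\tilde y=O(\gamma)$ and $\hat L\bar y=O(\gamma)$.

Since $\bar y_1\le\phi(x_*)+\gamma=O(\gamma)$, all odd entries of $\bar y$ are $O(\gamma)$. The vector $z$ of even entries then satisfies $Lz=O(\gamma)$. By Lemma III.1, $z=O(\gamma)$, and so $y=O(\gamma)$. This contradicts the scaling of $\phi$ and proves the claim. Fix such a $\gamma$.

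Let $q$ attain the minimum in (1) at step $k$. Comparing it with the constant polynomial $1$ in (5) shows that $q(\phi(x))=O(\theta^{-1/2})$ at every node. Interpolation at the $k+1$ separated values gives $q'=O(\theta^{-1/2})$ on $[0,1]$. Since $q(0)=1$ and $\phi(x_*)=O(\theta)$,
$$q(\phi(x_*))=1+O(\theta^{1/2}).$$
In the last sum of (5), the node $x_*$ has weight at least $1/(2\theta)$, and the other nodes have total weight $O(1)$. Therefore $\|e_k\|_A\ge(1-O(\theta^{1/2}))\|e_0\|_A$, uniformly in $\phi$. For small enough $\theta$, Case 2 holds. ∎

**Corollary III.1.** For every fixed $\varepsilon\in[0,1)$, it is NP-hard to approximate $n^*$ within a factor $N^c/2$. The same holds for the least number of distinct eigenvalues of $M_\alpha^{-1}A$ over admissible $\alpha$.

*Proof.* Both quantities are at most $2$ in Case 1. Both exceed $N^c$ in Case 2 once $1-2^{-N}\ge\varepsilon$. ∎

**Remark III.1.** Two eigenvalues cannot be replaced by one unless P = NP, because $\phi_\alpha(H)=\tau I$ is a linear system in $(\alpha,\tau)$. Case 1 also shows that the count of distinct eigenvalues in [2, Theorem III.3] must be read as an upper bound.

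## IV. Coefficients that never lose accuracy

In this section, we replace optimality by a guarantee that needs no knowledge of $A$. Let $\phi$ and $\psi$ be polynomials that are positive on $[0,1)$. We say that $\phi$ *dominates* $\psi$ if the error (1) for $\phi$ is at most the error for $\psi$, for every $A$, $b$ and $k$. We call $\alpha$ *safe* if $\phi_\alpha$ dominates $1-\lambda$, the polynomial of the symmetric stair preconditioner. The comparison is per iteration, not per matrix-vector product.

### A. A comparison theorem

The sufficiency proof below moves the zeros of the residual polynomial. A similar device is used for spectral preconditioners in [13].

**Theorem IV.1.** The polynomial $\phi$ dominates $\psi$ if and only if
$$\Big|1-\frac{\phi(\lambda)}{\phi(\mu)}\Big|\le\Big|1-\frac{\psi(\lambda)}{\psi(\mu)}\Big|\qquad\text{for all }\lambda,\mu\in[0,1). \tag{6}$$

*Proof.* Assume (6). The zeros of the PCG residual polynomial for $\psi$ lie in the convex hull of $\psi(\sigma(H))$. They can therefore be written as $\psi(\mu_j)$ with $\mu_j\in[0,1)$. Use $q(t)=\prod_j(1-t/\phi(\mu_j))$ in (1), and compare the two polynomials factor by factor.

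Conversely, take $N=n=2$, $D=I$ and $O_1=\operatorname{diag}(\sqrt\lambda,\sqrt\mu)$. Let $e_0=v_\mu+\tau v_\lambda$, where $v_\mu,v_\lambda$ are $A$-orthonormal eigenvectors of $H$. Then
$$\|e_1\|_A^2=\frac{\tau^2(\phi(\mu)-\phi(\lambda))^2}{\phi(\mu)^2+\tau^2\phi(\lambda)^2},$$
and likewise for $\psi$. Letting $\tau\to0$ gives (6). ∎

**Remark IV.1.** Condition (6) holds if $\phi$ decreases and $\phi/\psi$ increases. Hence $1-\lambda^{m+1}$ dominates $1-\lambda^m$. So with all $\alpha_i=1$, raising $m$ never increases the iteration count, as was observed numerically in [2]. For $m=2$, safety reads $|\alpha_1-1-\alpha_1(\lambda+\mu)|\le1+\alpha_1\mu$, which holds exactly when $0\le\alpha_1\le2$. The grid-search value $\alpha_1=7$ of [2] is therefore not safe.

### B. Fejér coefficients

Define $\alpha$ by taking $\phi_\alpha$ proportional to
$$1-\frac{U_m(\sqrt\lambda)^2}{(m+1)^2}. \tag{7}$$
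For $m=2,3,4$, this gives $\alpha=(2)$, $(0,4)$ and $(2,-\tfrac{16}3,\tfrac{32}3)$. The subtracted term is the normalized Fejér kernel. For even $m$ it is the square of the fourth-kind Chebyshev smoother of [14]. Our contribution is its safety.

**Theorem IV.2.** For every $m$, the coefficients (7) are safe. Moreover, with $\rho(H)$ the spectral radius of $H$,
$$\kappa(M_\alpha^{-1}A)\le1+\frac{3}{m(m+2)(1-\rho(H))}.$$

By comparison, the choice $\alpha_i=1$ has the bound $1/(1-\rho(H)^m)$, which improves at most linearly with $m$.

*Proof.* Put $\ell=m+1$ and $h(s)=\sin(\ell s)/(\ell\sin s)$. This is the mean of $\cos(js)$ over $j=-m,-m+2,\dots,m$. Write $x=1-\lambda=\sin^2s$ with $0<s\le\pi/2$, and $F(x)=h(s)^2$. Then (7) equals $1-F(x)\in(0,1]$.

We have $(xF)'=h(2s)$, and $1+h(2s)\ge2h(s)^2$ by Cauchy–Schwarz. Hence
$$\Big(\frac{1-F}x\Big)'=-\frac{1+h(2s)-2h(s)^2}{x^2}\le0. \tag{8}$$
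By (6) and (8), it suffices to prove, for $x<y=\sin^2t$ with $t\le\pi/2$, that
$$|F(x)-F(y)|\le\xi\,(1-F(y)),\qquad \xi=1-x/y .$$

If $F(y)\le F(x)$, this follows from (8). Suppose that $F(y)>F(x)$, and put
$$u=\frac{yF(y)-xF(x)}{y-x}=h(t+s)h(t-s).$$
Then $F(y)-F(x)=\xi(u-F(x))\le\xi u$. The required inequality is equivalent to $u+F(y)-F(x)\le1$, so it suffices to show $(1+\xi)u\le1$.

Since $h^2$ decreases on $[0,\pi/\ell]$, we have $t>\pi/\ell$ and $\ell\ge3$. If $t+s\le\pi-\pi/\ell$, then $u\le1/(\ell\sin(\pi/\ell))\le1/2$, which suffices. Otherwise $\tau=\pi-t-s$ is less than $\pi/\ell$. In that case $t-s\le\tau$ and $y\ge3/4$, so
$$\xi=\frac{\sin\tau\,\sin(t-s)}y\le\tfrac43\sin^2\tau,\qquad u\le h(\tau)\le\frac{\sin3\tau}{3\sin\tau}=1-\tfrac43\sin^2\tau .$$
This proves safety.

For the condition number, use the identity
$$\frac{\ell^2}{\sin^2\ell s}-\frac1{\sin^2s}=\sum_{j=1}^m\csc^2\Big(s+\frac{j\pi}\ell\Big).$$
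On $|s|<\pi/\ell$ this function is even and convex, with value $m(m+2)/3$ at zero. On $[\pi/\ell,\pi/2]$ it is at least $3\ell^2/4$. Thus $F\le1/(1+m(m+2)x/3)$, and the bound follows because $x\ge1-\rho(H)$ on the spectrum. ∎

## V. Time complexity of coefficient selection

In this section, we show that the polynomial factor in Corollary III.1 can be improved only in its exponent, and that the hardness requires $m$ to grow.

**Theorem V.1.** Let $A$ be s.p.d. and block tridiagonal.

1. Every safe $\alpha$ satisfies $n_{itr}(\alpha)\le m\,n^*$.
2. For fixed $m$ and rational $A,b,\varepsilon$, one can compute $n^*$ and an optimal real algebraic $\alpha$ in polynomial time.

*Proof.* If $q$ is feasible in (1) at step $k$, then $q\circ\phi_\alpha$ is a polynomial in $1-\lambda$ of degree at most $mk$ with constant term $1$. This gives the classical bound $n_{itr}(0)\le mn^*$, and Point 1 follows.

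For Point 2, let $Z_k$ and $Z_k'$ be the Gram determinants, in the $A$-inner product, of the vectors $\phi_\alpha(H)^je_0$ for $0\le j\le k$ and for $1\le j\le k$. For admissible $\alpha$, either $\|e_k\|_A^2=Z_k/Z_k'$, or both determinants vanish and $e_k=0$. So $n_{itr}(\alpha)\le k$ is equivalent to $Z_k\le\varepsilon^2\|e_0\|_A^2Z_k'$.

Admissibility means that the leading principal minors of $M_\alpha^{-1}$ are positive. All these conditions are polynomial inequalities in $m-1$ variables, and for fixed $m$ they can be written down in polynomial time by interpolation. With a fixed number of variables, feasibility and a feasible point are computable in polynomial time [11]. It remains to try $k=1,\dots,Nn$. ∎

## VI. Conclusion

The coefficients that minimize the PCG iteration count can be computed in polynomial time for each fixed order. Unless P = NP, the optimal count cannot be approximated within a factor $N^c/2$ when the order is part of the input. The Fejér coefficients avoid the search, need no spectral estimate, and never require more iterations than the symmetric stair preconditioner.

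All results assume exact arithmetic, and we report no experiments. The hard matrices are exponentially ill-conditioned, their $m$ is close to $N/2$, and we have not optimized $c$. It remains open whether the hardness persists for polynomially bounded condition numbers, and whether the factor $m$ can be improved to $m^{1-\Omega(1)}$.

## Appendix

### A. Proof of Lemma III.1

The use of sparse tables, power sums and Hankel recurrences is adapted from recent hardness proofs for lattice problems [15], [16]. To our knowledge, it originates in OpenAI's 2026 proof for the closest vector problem. We work with integers in place of polynomials over a finite field, and we derive sparsity and integrality from the bound on the number of distinct values.

*Encoding.* Assume that every clause has three distinct variables. Assign the $i$th prime $\pi_i$ to variable $i$, and let $\sigma=\lceil\log_2\prod_i\pi_i\rceil$. An assignment is encoded by an integer $s\in[0,2^\sigma)$ whose residue modulo $\pi_i$ is the value of variable $i$.

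A *type* $\tau$ carries a modulus $\pi_\tau$ and a residue $\beta_\tau\in[0,\pi_\tau)$. Type $0$ has modulus $1$ and residue $0$. Each clause has seven types. Their modulus is the product of its three primes, and their residues encode its seven satisfying assignments.

Put
$$\Lambda=k!\,(2\cdot5^k)^k\,2^{\sigma k^2},\qquad l=\lfloor k\log_2\Lambda\rfloor+1,\qquad R=l+8k .$$
Let $\mathcal P$ be the shortest initial segment of the primes whose product exceeds $(k+1)!\,(5^k2^{2R\sigma+1})^{k+1}$. The number $R$ and all primes in $\mathcal P$ are polynomially bounded.

*Equations.* The indices range over all types $\tau$, all $p\in\mathcal P$, $0\le v<p$ and $0\le j\le2R$. The unknowns are $z_0$, $X_{\tau pv}$, $Y_{\tau pv}$, and $\sigma j+1$ binary digits for each of $W_{\tau j}$ and $Q_{\tau pj}$. Thus $W_{\tau j}$ and $Q_{\tau pj}$ abbreviate linear forms in their digits. With $0^0=1$, impose
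$$W_{00}=z_0,\qquad Y_{\tau pv}=\sum_{v'\le v}X_{\tau pv'},\qquad W_{\tau j}=\sum_vv^jX_{\tau pv}+pQ_{\tau pj}. \tag{9}$$
For each clause, also impose
$$W_{0j}=\sum_{\tau\text{ of the clause}}\ \sum_{i=0}^j\binom ji\beta_\tau^{j-i}\pi_\tau^iW_{\tau i}. \tag{10}$$

Next we make the coefficients small. Write each side of each equation as a sum of terms $2^ez$. Starting from the lowest exponent, replace any two terms $2^ez+2^ez'$ by $2^ez''+2^{e+1}z'''$, with two new unknowns and the equation $z+z'=z''+2z'''$. After polynomially many steps the exponents on each side are distinct. Then equate the two sides digit by digit, reading a missing digit as zero.

The new equations imply the old ones over $\mathbb R$, and every 0/1 solution of the old ones extends to a 0/1 solution of the new ones. Finally, for each unknown $z$, add an unknown $z^c$ and the equation $z+z^c=z_0$. This defines $L$. Its rows have $\ell_1$-norm at most $5$.

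*Point 1.* Let $s$ encode a satisfying assignment, and set $z_0=1$. If $s\equiv\beta_\tau\pmod{\pi_\tau}$, put $s_\tau=(s-\beta_\tau)/\pi_\tau$ and $W_{\tau j}=s_\tau^j$, and let $X_{\tau p\,\cdot}$ be the indicator of $s_\tau\bmod p$. For the other types, set $W$ and $X$ to zero. Then (9) determines $Y\in\{0,1\}$ and integers $0\le Q_{\tau pj}\le W_{\tau j}$. Equation (10) is the binomial theorem, since exactly one type of each clause is used.

*Point 2.* Suppose that $Lz=0$ has a nonzero, nonnegative, $k$-valued solution with pattern $\Pi$. We show in four steps that $\Phi$ is satisfiable.

1) *An integer solution.* The complement equations force $z_0>0$. So the polyhedron $\{v\ge0: L\Pi v=0,\ (\Pi v)_0=1\}$ has a vertex. By Cramer's rule and Hadamard's inequality, its entries have a common denominator at most $5^k$. We may therefore assume that $z$ is integral and $k$-valued, with all entries in $[0,z_0]$ and $1\le z_0\le5^k$. In particular, $0\le W_{\tau j}\le5^k2^{\sigma j+1}$.

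2) *Low rank.* Each sequence $Y_{\tau p\,\cdot}$ is nondecreasing and $k$-valued, so $X_{\tau p\,\cdot}$ has at most $k$ nonzero entries. By (9), the Hankel matrix $(W_{\tau,a+b})_{0\le a,b\le R}$ has rank at most $k$ modulo every $p\in\mathcal P$. Its minors of order $k+1$ are divisible by $\prod_{p\in\mathcal P}p$ and smaller than this product in modulus. Hence its rank over $\mathbb Q$ is at most $k$.

3) *Integral characteristic roots.* Fix $\tau$. Let $h\le k$ be the first index such that column $h$ is a combination of columns $0,\dots,h-1$. Then $W_{\tau0},\dots,W_{\tau,R+h}$ begin an infinite sequence $W^\infty_\tau$ that satisfies a monic rational recurrence of order $h$. If $h=0$, this sequence is zero.

If $h>0$, let $Z$ be the companion matrix of the recurrence, and put $\mathcal H_j=(W^\infty_{\tau,j+a+b})_{0\le a,b<h}=\mathcal H_0Z^j$. The first $h$ columns of the Hankel matrix are independent, and by the recurrence their rows are combinations of the first $h$ rows. So $\Delta=\det\mathcal H_0\ne0$, and $|\Delta|\le\Lambda$. Since $l+2k\le R$, the matrix $\Delta Z^l=\operatorname{adj}(\mathcal H_0)\mathcal H_l$ is integral. Thus $\Delta\rho^l$ is an algebraic integer for every eigenvalue $\rho$ of $Z$.

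Suppose that $\rho$ is not an algebraic integer. As $\mathbb Q(\rho)$ has degree at most $k$, some extension of some $p$-adic valuation takes a value at most $-1/k$ at $\rho$. This gives $l/k\le\log_2|\Delta|$, contrary to the choice of $l$. So all characteristic roots are algebraic integers.

4) *Decoding.* Insert the infinite sequences into (10). The term of type $\tau$ satisfies a monic recurrence of order at most $k$ with roots $\beta_\tau+\pi_\tau\rho'$, where $\rho'$ runs over the characteristic roots of type $\tau$. The difference of the two sides thus satisfies a monic recurrence of order at most $8k$. It vanishes for $j\le R$, and hence for all $j$.

The sequence $W_0^\infty$ is nonzero because $W_{00}=z_0$. Fix a root $\rho$ of its minimal polynomial. Then every clause has a type $\tau$ for which $(\rho-\beta_\tau)/\pi_\tau$ is an algebraic integer. If the clauses of two such types $\tau,\tau'$ share variable $i$, then $(\beta_\tau-\beta_{\tau'})/\pi_i$ is a rational algebraic integer, hence an integer. The selected local assignments therefore agree, and together they satisfy $\Phi$.

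Consequently, if $\Phi$ is unsatisfiable, then for each pattern $\Pi$ the minimum of $\|L\Pi v\|_\infty$ over $v\ge0$ with $\mathbf 1^{\mathrm T}\Pi v=1$ is positive. It is the value of a rational linear program of polynomial size, so it is at least $2^{-\mathrm{poly}}$. This proves Point 2. ∎
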